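# Multi-Agent Best Arm Identification with Public Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that search together for the best arm of a bandit while an adversary reads all of their messages. The agents share no key, and the adversary has unlimited computing power. Existing algorithms hide the best arm from an observer of one agent, but reveal it to an observer of all agents. We show that private collaboration remains possible, because the bandit itself supplies a key, and we determine what this key costs. Let $d_1\ge d_2\ge\dots$ be the distances of the $K$ means from their median. With sufficiently many agents, keeping the adversary's chance of naming the best arm below $1/L$ takes
$$\min_m\big(L/(d_1^2\cdots d_m^2)\big)^{1/m}$$
pulls per agent, up to logarithmic factors, for $2\le L\le O(K/\log^3K)$. The lower bound holds instance by instance, even for agents that know the unordered means. The algorithm needs only a lower bound on the gap. We also give bounds for every number of agents, and a simple algorithm whose messages are exactly independent of the best arm.

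## 1. Introduction

In *best arm identification* (BAI), a learner samples several options until it can name the best one with a prescribed confidence. Several agents facing the same options can divide this work. The answer may itself be confidential, as when it is a drug candidate or a tuned industrial design.

Féraud et al. (2019) introduced $(\epsilon,\eta)$-privacy to protect this answer, and Rio et al. (2023) developed it for systems in which keys are hard to distribute. In both works, agents cast unreliable votes that become reliable when aggregated. The guarantee concerns an adversary who listens to a single agent. An adversary who listens to everyone can count the votes.

This leaves a basic question: *can agents learn the best arm from a conversation that does not reveal it to someone who hears all of it?* The answer depends sharply on the instance. With two arms of means $\frac12+\Delta$ and $\frac12$, we prove that $\Omega(\Delta^{-2})$ pulls per agent are needed, however many agents there are. After adding a useless third arm of mean $\frac14$, $N$ agents need only $\tilde O(1+1/(N\Delta^2))$ pulls each, with perfect privacy. Every agent can cheaply locate the useless arm, and its location is a common secret.

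Our main result, Theorem 3.4, quantifies this phenomenon on every instance. Up to logarithmic factors, privacy is achievable at the usual worst-case cost $K/(N\epsilon^2)$ plus an explicit *key cost*. No protocol can avoid the key cost.

**Structure of the paper.** Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. We then present CYCLIC RANKING, which is perfectly private (Sect. 4), DECOY SEARCH, which attains the key cost (Sect. 5), and the lower bound (Sect. 6). All proofs are in the appendix.

## 2. Related Work

Fixed-confidence BAI is analyzed by Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004). Hillel et al. (2013) and Tao et al. (2019) study the speedup from collaboration without secrecy. The closest bandit works are Féraud et al. (2019) and Rio et al. (2023), neither of which gives a lower bound on the cost of output privacy. Cohen & Günlü (2025) hide the best arm from an observer of a single learner's pulls. Tsitsiklis et al. (2021) study a similar adversary for sequential search.

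Key agreement from correlated observations originates with Maurer (1993) and Ahlswede & Csiszár (1993). The closest result in spirit is that of Tyagi et al. (2011): all terminals can secretly compute a function of a known i.i.d. source if its entropy is below the secret key capacity, and cannot if it is above. In our problem there is one unknown instance, observations are chosen adaptively, and their number is the quantity to minimize. Kurri et al. (2026) hide a distribution from the server in distributed testing, and use a pre-shared key to overcome an impossibility result. To our knowledge, the sample complexity of our problem has not been studied.

We borrow several ideas. Encoding a secret as the position of a recognizable item among decoys is familiar from card-based key exchange (Fischer et al., 1991). Our adversary resamples an agent's view, as in Impagliazzo & Rudich (1989). We analyze it through a conditionally independent reference law, as in Tyagi & Watanabe (2015). That law mixes over short advice strings, like the experts of Ben-David et al. (2009). Exchanging two arms in a stopped run follows Simchowitz et al. (2017).

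## 3. Multi-Agent BAI with Public Communications

### 3.1. Multi-Agent Bandits

There are $K\ge2$ *arms*, with rewards in $[0,1]$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Replacing each reward by a coin with that bias, we take rewards to be Bernoulli. Let $\Delta_i=\mu_1-\mu_i$ and $H=\sum_{i\ge2}\Delta_i^{-2}$.

Agents address arm $i$ by its *label* $\sigma(i)$, where $\sigma$ is an unknown uniformly random permutation of $[K]$. They seek $\theta=\sigma(1)$.

**Assumption 3.1.** (*Public communications*) The $N$ agents have independent private coins and communicate only through a public board. The board determines whose turn is next and when the run ends. During its turn, an agent privately and adaptively pulls arms, then posts a finite message. At the end, each agent privately outputs a label.

The content $\tau$ of the board is the *transcript*. A coordinator without samples of its own can be simulated from $\tau$. A protocol *$(T,\delta)$-solves* $\mu$ if, with probability at least $1-\delta$, every agent outputs $\theta$ after at most $T$ pulls.

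### 3.2. Protecting the Output from an Observer of All Messages

**Definition 3.2.** (*$L$-privacy*) A protocol is $L$-private on $\mu$ if every adversary that knows $\mu$, the protocol and $\tau$ guesses $\theta$ with probability at most $1/L$.

If $\Delta_2>\epsilon$, this is $(\epsilon,\eta)$-privacy with $\eta=1-1/L$ and all agents observed. The case $L=K$ is *perfect privacy*, in which $\theta$ is independent of $\tau$.

### 3.3. The Price of Privacy

**Definition 3.3.** (*Key cost*) Let $\bar\mu=\mu_{\lfloor K/2\rfloor+1}$, and let $d_1\ge\dots\ge d_K$ be the sorted values of $|\mu_i-\bar\mu|$. The key cost is
$$\kappa=\min_{m:\,d_m>0}\ \max\left\{\Big(\frac{L}{d_1^2\cdots d_m^2}\Big)^{1/m},\ \frac1{d_m^2},\ \frac{K}{Nm\,d_m^2}\right\}.$$

**Theorem 3.4.** (*Sample complexity with public communications*) *There is a universal constant $C$ such that the following hold for all $N\ge1$.*

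1. *Let $2\le L\le K$ and $\mu\in[\frac14,\frac34]^K$. Every protocol that is $L$-private on $\mu$ and $(T,\frac1{10})$-solves $\mu$, even one designed for $\mu$, satisfies*
$$T\ge\frac1C\Big(\frac HN+\frac{\kappa}{\ln K}\Big).$$
2. *Let $2\le L\le K/(C\ln^3K)$ and $\epsilon,\delta\in(0,1)$. One protocol, depending only on $K,N,L,\epsilon,\delta$, is $L$-private on every $\mu$ with $\Delta_2>\epsilon$, and $(T,\delta)$-solves it with*
$$T\le C\Big(\frac{K}{N\epsilon^2}+\kappa\Big)\ln^7\frac{NK}{\epsilon\delta}.$$

The two bounds match up to logarithms as soon as $N\ge K/(\epsilon^2\kappa)$. They match for every $N$ when $H$ is of order $K/\epsilon^2$.

For $N\ge K$, the key cost equals the expression in the abstract. Indeed, the third term is then at most the second. At a minimizer of the first term, the second cannot be larger, since otherwise decreasing $m$ would decrease the first. Some examples for $N\ge K$ follow.

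| Instance | Order of $\kappa$ |
|---|---|
| Two arms with gap $\Delta$ | $1/\Delta^2$ |
| All suboptimal arms have gap $\Delta$ | $L/\Delta^2$ |
| $m$ arms at distance $\Theta(d)$ from the median, the others at the median | $L^{1/m}/d^2$ |
| At least $\log_2L$ arms at distance $\Theta(d_1)$ from the median | $1/d_1^2$ |

## 4. Perfect Privacy with a Cyclic Ranking

A ranking written around a circle does not show where it starts. An agent who can sample the arms finds the start easily, because it is the only large upward jump.

**Algorithm 1: CYCLIC RANKING**

1. For $t=1,2,\dots$, agent 1 sets $w=2^{-t}$ and estimates each mean from $\lceil w^{-2}\ln(8NKt^2/\delta)\rceil$ fresh pulls. It stops when its estimates have range at least $10w$.
2. It sorts the labels by decreasing estimate and applies a private uniform cyclic rotation. It posts the resulting sequence and $t$.
3. Every other agent estimates each mean from the same number of pulls. It takes the endpoint of the largest upward step around the cycle as the start of the ranking.
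4. Each agent *names* every label by its distance from the start along the cycle. The agents run Successive Elimination on names with failure probability $\delta/2$, taking turns to pull and posting the rewards. Each outputs the label of the surviving name.

Ties in Steps 2 and 3 are broken privately and uniformly at random.

**Proposition 4.1.** (*Privacy of* CYCLIC RANKING) *On every instance, $\theta$ is independent of $\tau$.*

**Proposition 4.2.** (*Sample complexity of* CYCLIC RANKING) *Algorithm 1 $(T,\delta)$-solves every instance with*
$$T=O\Big(\Big(\frac HN+\frac K{\Delta_K^2}\Big)\ln\frac{NK}{\delta\Delta_2}\Big).$$

Since $\kappa\ge\Delta_K^{-2}$, this settles the problem for fixed $K$ and means in $[\frac14,\frac34]$. For every $N$ and every $2\le L\le K$, the optimal cost is $\tilde\Theta(H/N+\Delta_K^{-2})$. The agents share the hard comparisons, and each must perform the easiest one alone.

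## 5. Near-Optimal Privacy with Decoys

### 5.1. Markers and Decoys

Suppose an agent finds an arm at distance $d$ from the median. It can post this *marker* in a list with $\ell-1$ *decoys*. Every other agent locates the marker with about $\ell/d^2$ pulls, so its position is a common secret with $\ell$ values. With $b$ pulls per list, $m$ markers give $\prod_{i\le m}bd_i^2$ values. The agents then rotate the labels by this key and search openly.

There are two difficulties. Publishing a marker in several lists would expose it, so $b$ must be chosen before any label is posted. Moreover, the available markers may be nearly optimal, and a single agent cannot tell whether it is about to expose the best arm.

### 5.2. An Algorithm for Unknown Instances

The inputs are $\epsilon$, $\delta$ and an integer $L\in[2,K/24]$. Let $M=\lceil\log_2K\rceil$ and $\lambda=\lceil C_0\ln(NK/(\epsilon\delta))\rceil$, where $C_0$ is a large constant. In particular, $\lambda\ge100M$.

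To *measure* a label to accuracy $t$ is to average $\lceil\lambda/t^2\rceil$ fresh pulls. A *poll* of size $n$ on a public set of labels consists of $n$ jobs. Each job privately draws a uniform label from the set, makes the prescribed measurements, and posts the results without the label. Each job is assigned to the agent whose previous jobs have the smallest total worst-case cost.

**Algorithm 2: DECOY SEARCH**

**Step 1 (Calibration).** Let $b$ run through the powers of 4, starting with the smallest that is at least $\max\{1,K/(N\epsilon^2)\}$. Put $\omega=b^{-1/2}$, and call $1,\frac12,\dots,\omega$ the *scales*. Define
$$n_w=\lambda^4\min\{K,Nbw^2\},\qquad \ell(w)=\min\{L,\,1+\lceil4bw^2\rceil\}.$$

- Poll $[K]$ with size $\lambda$ and accuracy $\omega/100$. Let $c$ be a median of the results.
- At each scale $w$, poll $[K]$ with size $n_w$ and accuracy $w/100$. Let $Z_w$ count the results at distance at least $w/4$ from $c$.
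- For $i\le M$, let $w_i$ be the largest scale with $Z_w\ge\max\{\lambda^3,(i-\frac12)n_w/K\}$. These scales exist for $i=1,\dots,q$, where possibly $q=0$.

Fix the first $b$ for which $\prod_{i\le q}\ell(w_i)\ge L$, and put $a=\max\{\epsilon,\omega\}$. Poll $[K]$ with size $\lambda^3K$ and accuracy $a/10^4$, and let $u$ be the largest result.

**Step 2 (Harvest).** The *pool* initially contains all labels. Repeat the following while the product of the sizes of the posted lists is below $L$.

- At each scale $w$, poll the pool with size $n_w$. Each job measures its label to accuracy $w/100$, and again to accuracy $a/10^4$. It *succeeds* if the first result is at distance at least $w/20$ from $c$ and the second is below $u-a/200$.
- If no job succeeds, the harvest *stalls* and Step 2 ends. Otherwise, the owner of the first successful job takes its label as a marker. It measures the marker to accuracy $\omega/100$ and posts the result. Write this result as $c+\hat r$ with $\hat r>0$; a result $c-\hat r$ is treated symmetrically.
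- The owner scans the pool in a private uniform order, measuring to accuracy $\hat r/20$. The first $\ell(7\hat r)-1$ labels with result at most $c+0.4\hat r$ are the decoys. It posts the marker and decoys as one sorted *list*, which leaves the pool.

**Step 3 (Duel).** Run this step only if the harvest stalled and $\hat D:=u-c\ge\omega/6$. A label *tests top* if its measurement to accuracy $\hat D/10$ exceeds $c+2\hat D/3$.

- Number the pool from 0 in increasing order of labels. A *cell* is the part of the pool in a dyadic interval. Start with the cell given by $[0,2^M)$.
- A poll of size $\lambda^3K$ classifies a cell as holding zero, one, or several top labels: multiply the fraction testing top by the size of the cell, and round. As long as there is a cell with several, and the leftmost such cell has fewer than $100M$ top labels to its left, split it into its two dyadic halves.
- Consider the first $100M$ cells holding exactly one top label, or all of them if there are fewer. Poll each with size $\lceil\lambda^3Ka^2/\epsilon^2\rceil$. A job whose label tests top posts $\lceil a^{-2}\rceil$ further rewards from it. The top label with the largest pooled average is the *winner*, and the others are *losers*. If there are no such cells, there is no winner.
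- Put $\ell_*=\ell(6\hat D)$. Each loser becomes a marker. An agent that drew it posts, as a new list, a uniform subset of its cell that contains it and has size $\min\{\ell_*,|\text{cell}|\}$.

**Step 4 (Masked search).** The lists and the remaining pieces of the pool form a public partition into *blocks*. Number each block $A$ by $\mathbb Z_{|A|}$ in increasing order of labels.

- Each agent privately finds the position $k_j$ of the marker in list $j$. In a harvest list, it takes the extreme measurement on the marker's side of $c$, at accuracy $\hat r/20$. In a duel list, it uses the top test. Let $\Pi$ be the product of the list sizes. The *key* $k\in\{0,\dots,\Pi-1\}$ has mixed-radix digits $k_j$.
- If there is a winner, at position $p$ of its block $A$, an agent that drew it posts $y=p-\ell_*k-U \bmod |A|$. Here $U$ is private and uniform in $\{0,\dots,\ell_*-1\}$. Each agent finds the winner by testing the at most $\ell_*$ candidates. The winner gets the name $*$, and the rest of its block gets no name.
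- Position $p$ of list $j$ gets the name $(j,p-k_j)$. Position $p$ of any other block $A$ gets the name $(A,p-k)$.
- Each name is pulled $\lceil9\lambda/\epsilon^2\rceil$ times in total. These pulls are spread evenly over the agents, and the rewards are posted. Each agent outputs the label of the name with the best average.

The next two propositions assume $\Delta_2>\epsilon$.

**Proposition 5.1.** (*Privacy of* DECOY SEARCH) *Every adversary guesses $\theta$ with probability at most $1/L+O(M^3/K)$.*

**Proposition 5.2.** (*Sample complexity of* DECOY SEARCH) *Algorithm 2 $(T,\delta)$-solves $\mu$ with $T=O\big(\lambda^7(K/(N\epsilon^2)+\kappa)\big)$.*

Running the algorithm with $\lceil2L\rceil$ in place of $L$ multiplies $\kappa$ by at most 3. This proves part 2 of Theorem 3.4.

## 6. Limits of Private Collaboration

An adversary can try to play the role of agent 1 with invented rewards. Rewards of mean $\bar\mu$ are accurate enough, except on arms that the agent pulls often enough to notice their deviation. An agent with $T$ pulls can examine only about $Td^2$ labels at precision $d$. The adversary therefore needs to guess among only about $Td_i^2$ possibilities for each noticeable arm.

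**Proposition 6.1.** (*Lower bound*) *Under the hypotheses of part 1 of Theorem 3.4,*
$$T\ge\max\Big\{\frac{H}{960N},\ \frac{\kappa}{4\cdot10^6\ln(eK)}\Big\}.$$

The first term is the familiar non-private bound. The proposition places no restriction on the number or length of messages.

## 7. Discussion

The cost of finding the best arm can be divided among agents. The cost of obtaining a key must be paid by each agent, and it is governed by the arms that are easiest to recognize.

As in Féraud et al. (2019) and Rio et al. (2023), the adversary only observes messages. One who could also sample the arms as much as an agent would recover our keys. Our protocols schedule the agents' turns and use richer messages than votes. We have not optimized constants or logarithms.

Two questions remain open. For $K/\ln^3K\lesssim L\le K$, Proposition 4.2 applies but need not match the lower bound when $K$ is large. For $N<K/(\epsilon^2\kappa)$, we do not know how far the term $K/(N\epsilon^2)$ can be lowered toward $H/N$.

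## References

Ahlswede, R. and Csiszár, I. Common randomness in information theory and cryptography, Part I. *IEEE Trans. Inf. Theory*, 1993.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. In *COLT*, 2009.

Cohen, A. and Günlü, O. Secure best arm identification in the presence of a copycat. arXiv:2507.18975, 2025.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Féraud, R., Alami, R., and Laroche, R. Decentralized exploration in multi-armed bandits. In *ICML*, 2019.

Fischer, M. J., Paterson, M. S., and Rackoff, C. Secret bit transmission using a random deal of cards. In *Distributed Computing and Cryptography*, 1991.

Hillel, E., Karnin, Z., Koren, T., Lempel, R., and Somekh, O. Distributed exploration in multi-armed bandits. In *NeurIPS*, 2013.

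Impagliazzo, R. and Rudich, S. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

Kurri, G. R., Narayanan, V., Prabhakaran, V. M., and Sahasranand, K. R. Secure distributed hypothesis testing. arXiv:2605.29760, 2026.

Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

Maurer, U. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.

Rio, A., Barlier, M., Colin, I., and Soare, M. Multi-agent best arm identification with private communications. In *ICML*, 2023.

Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*, 2017.

Tao, C., Zhang, Q., and Zhou, Y. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*, 2019.

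Tsitsiklis, J. N., Xu, K., and Xu, Z. Private sequential learning. *Operations Research*, 2021.

Tyagi, H., Narayan, P., and Gupta, P. When is a function securely computable? *IEEE Trans. Inf. Theory*, 2011.

Tyagi, H. and Watanabe, S. Converses for secret key agreement and secure computing. *IEEE Trans. Inf. Theory*, 2015.

## A. Proofs

### A.1. Perfect Privacy with a Cyclic Ranking

**Proof of Proposition 4.1.** Describe the run in terms of arms instead of labels. The ranking of agent 1 is then independent of $\sigma$. The other agents use the posted sequence only through the cyclic order of the arms. Hence all estimates, all assignments of names to arms, and all posted rewards are jointly independent of $\sigma$ and of the rotation. This holds even if the agents disagree about the start.

Given these variables and the rotation, the posted sequence is a uniform ordering of $[K]$. The rotation therefore remains uniform given these variables and the posted sequence, which together determine $\tau$. So the position of arm 1 in the sequence is conditionally uniform, and so is its label. ∎

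**Proof of Proposition 4.2.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every estimate is within its value of $w$ of the true mean. Agent 1 then stops at the latest when $12w\le\Delta_K$, so the final $w$ exceeds $\Delta_K/24$.

Two agents' estimates of an arm differ by at most $2w$. Every agent thus sees a rise of at least $6w$ from the end of the ranking to its start, and of at most $4w$ elsewhere. All agents obtain the same names.

With probability at least $1-\delta/2$, Successive Elimination returns the best arm after $O\big(\sum_{i\ge2}\Delta_i^{-2}\ln(K/(\delta\Delta_i))\big)$ pulls (Even-Dar et al., 2006). These pulls are shared evenly. ∎

### A.2. Near-Optimal Privacy with Decoys

Write $r_x=|\mu_x-c|$ and $D=\mu_1-c$. Call arm $x$ *top* if $\Delta_x<a/100$. Call a run *regular* if the following hold.

- **(R1)** Every measurement is within its accuracy. The pooled averages of Steps 3 and 4 are within $\epsilon/3$ of the true means.
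- **(R2)** For each $b$, at least $K/3$ arms have mean at most $c+\omega/100$, and at least $K/3$ have mean at least $c-\omega/100$.
- **(R3)** In each poll, the number $Z$ of jobs drawing an arm from a set $X$, and its conditional mean $\bar Z$, satisfy $|Z-\bar Z|\le\sqrt{\lambda\bar Z}+\lambda$. Here $X$ ranges over the following sets, where defined: single arms, the top arms, $\{r_x\ge w/2\}$, $\{r_x\ge w/5\}$, and the non-top part of the last set.
- **(R4)** Building a harvest list of size $\ell$ takes at most $\lambda\ell$ measurements.

By (R3), $Z>0$ whenever $\bar Z\ge3\lambda$. In particular, a poll of size at least $3\lambda K$ draws every arm of its set. Also,
$$\max\{Z,\bar Z\}\ge\lambda^3\ \Longrightarrow\ \min\{Z,\bar Z\}\ge(1-2/\lambda)\max\{Z,\bar Z\}.\tag{1}$$

Lemmas A.1–A.3 concern runs that have been regular so far.

**Lemma A.1.** (*Calibration*) *Step 1 stops with $b\le4\max\{K/(N\epsilon^2),\kappa\}$. For $i\le q$, the set $O_i=\{x:r_x\ge w_i/5\}$ satisfies $|O_i|\ge i$ and $n_{w_i}|O_i|/K\ge\lambda^3/2$.*

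*Proof.* The count $Z_w$ lies between the numbers of jobs drawing from $\{r_x\ge w/2\}$ and from $\{r_x\ge w/5\}$. By (1), $n_{w_i}|O_i|/K\ge(1-2/\lambda)Z_{w_i}$. This gives both claims on $O_i$, because $(1-2/\lambda)(i-\frac12)>i-1$.

Since $\kappa\ge1$, it remains to show that Step 1 stops whenever $b\ge\kappa$. For each $i$, at least $\min\{i,K/2\}$ arms have $r_x\ge d_i/2$. If $|c-\bar\mu|\le d_i/2$, take the $i$ arms farthest from $\bar\mu$. Otherwise take the arms at or beyond $\bar\mu$, as seen from $c$.

Let $m$ attain the minimum defining $\kappa$. For $i\le m$ we have $d_i\ge\omega$. Let $v_i$ be the largest scale not exceeding $d_i$. Then $v_i>d_i/2$ and $n_{v_i}/K\ge\lambda^4/(4m)$.

If $m\le M$, the mean count of $\{r_x\ge v_i/2\}$ at scale $v_i$ is at least $in_{v_i}/K\ge25\lambda^3$. By (1), $w_i$ exists and $w_i\ge v_i$. Hence $\ell(w_i)\ge\min\{L,bd_i^2\}$ for $i\le m$, and the product is at least $L$.

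If $m>M$, the corresponding mean count at scale $v_m$ is at least $\max\{\lambda^4/8,Mn_{v_m}/K\}$. By (1), $q=M$, and the product is at least $2^M\ge L$. ∎

**Lemma A.2.** (*Harvest*) *There are at most $M$ harvest lists, and the pool retains at least $K/4$ arms of each of the two kinds in (R2). Arm 1 is never a harvest marker. Every agent locates every harvest marker correctly. A harvest marker in $O_i$ has a list of size at least $\ell(w_i)$. A job of scale $w$ succeeds if it draws a non-top arm with $r_x\ge0.06w$.*

*Proof.* List sizes lie in $[2,L]$, and their product is below $L$ before the last list. So there are at most $M$ lists, with total size below $2L\le K/12$. This proves the first sentence.

We have $|u-\mu_1|\le a/10^4$. The second condition for success therefore fails for arm 1 and holds for every non-top arm. The first condition holds if $r_x\ge0.06w$, and it implies $r_x\ge0.04w$.

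Consequently a marker $x$ has $\hat r\ge3r_x/4$ and $\omega/100\le\hat r/3$. If $x\in O_i$, then $7\hat r\ge w_i$, which gives the list size.

Suppose the marker is above $c$. Its mean is at least $c+2\hat r/3$. Every arm of mean at most $c+\omega/100$ passes the decoy test, and every arm that passes has mean at most $c+0.45\hat r$. Enough decoys thus exist, and accuracy $\hat r/20$ separates the marker from them. ∎

**Lemma A.3.** (*Duel*) *If the harvest stalls and $D\ge\omega/5$, then Step 3 is run. Whenever Step 3 is run:*

1. *$a\le7D$ and $|\hat D-D|\le D/1000$.*
2. *A pool arm tests top exactly when it is top, and at least $K/4$ pool arms are not top.*
3. *If the pool holds $s$ top arms, the first $\min\{s,100M\}$ of them end in separate cells, each containing no other top arm. Arm 1 is not a loser.*

*Proof.* By (R2), $\mu_2\ge c-\omega/100$, so $\epsilon\le D+\omega/100$ and $a\le D+1.01\omega$. Since $|\hat D-D|\le a/10^4$, the condition $\hat D\ge\omega/6$ implies $D\ge\omega/7$. In turn, $D\ge\omega/7$ implies $\epsilon\le1.07D$, $a\le7D$ and $|\hat D-D|\le D/1000$. This proves the first sentence and item 1.

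Let $w$ be the largest scale not exceeding $7D$. Then $w\ge\min\{1,3.5D\}\ge\epsilon$, so $n_w=\lambda^4K$. The last harvest poll at this scale drew every pool arm, without success. By Lemma A.2, every non-top pool arm has mean below $c+0.42D$. Top arms have mean above $c+0.93D$, so the test is exact. Since $0.93D>\omega/100$, the $K/4$ low arms of Lemma A.2 are not top.

By (1), cells are classified correctly, and the splitting rule isolates the stated arms. Finally, arm 1 cannot lose, by (R1) and $\Delta_2>\epsilon$. ∎

**Proof of Proposition 5.2.** We first show that
$$\mathbb P(\text{the run is not regular})\le\delta/K.\tag{2}$$
Given a regular past, each requirement in (R1)–(R3) fails with probability $e^{-\Omega(\lambda)}$, by the inequalities of Hoeffding and Bernstein. For the duel averages, (R3) supplies at least $\lambda^3/(2\epsilon^2)$ fresh rewards. For (R4), each draw before the list is complete gives an arm of the suitable kind in (R2) with conditional probability at least $(K/4-L)/K\ge1/5$. So (R4) also fails with probability $e^{-\Omega(\lambda)}$.

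Since $d_1>\epsilon$, we have $\kappa\le K/\epsilon^2$, and hence $b\le4K/\epsilon^2$ until the first failure. The number of requirements is thus polynomial in $N,K,1/\epsilon$ and $\lambda$. For large $C_0$, a union bound gives (2).

In a regular run all agents obtain the same names. Arm 1 has a name, because the unnamed arms are not top. By (R1), every agent outputs $\theta$.

Each job costs $O(\lambda b)$. A poll at one scale in Step 1 or 2 costs $O(\lambda^5(Nb+K/\epsilon^2))=O(\lambda^5Nb)$, and there are $O(\lambda^2)$ such polls. The polls defining $c$ and $u$ cost less. Step 3 uses $O(M^2)$ polls, each costing $O(\lambda^4K/\epsilon^2)$ because $a=O(\hat D)$. The assignment rule therefore gives each agent $O(\lambda^7b)$ pulls in polls.

Building and decoding all lists, and locating the winner, cost $O(M\lambda^2b)$ per agent. The final search costs $O(\lambda b)$ per agent. Lemma A.1 completes the proof. ∎

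We turn to privacy. At any stage of Steps 1–3, the *blocks* are the lists and the current pieces of the pool. The *record* consists of the transcript, the set of arms in each block, and all private draws and rewards written in terms of arms instead of labels. It determines the event $\Omega$ that Steps 1–3 are regular.

**Lemma A.4.** (*Uniformity within blocks*) *Given the record, $\sigma$ is uniform among the permutations that map the arms of each block onto its labels.*

*Proof.* This holds initially. A uniform draw, ordering or subset within a block, written in terms of arms, has a conditional law that does not depend on $\sigma$. The same is true of rewards, and hence of posted results. Labels enter the record only when a list is posted or a cell is split. Either operation conditions $\sigma$ on mapping a specified subset of a block's arms onto a specified subset of its labels. This preserves the property for the refined partition. ∎

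**Lemma A.5.** (*Masking*) *Let $A_1$ be the final block of arm 1. Let $\Pi'=\ell_*\Pi$ if arm 1 is the winner, and $\Pi'=\Pi$ otherwise. Let $\Omega'$ be the event that $\Omega$ holds and arm 1 is not a harvest decoy. Every adversary succeeds with probability at most*
$$\frac1K+\mathbb E\Big[\frac{\mathbf 1_\Omega}{|A_1|}\Big]+\mathbb E\Big[\frac{\mathbf 1_{\Omega'}}{\Pi'}\Big].$$

*Proof.* By (2), at an additive cost of $1/K$ we may restrict to $\Omega$ and replace Step 4 by the version in which all agents are told the correct key and winner.

Condition on the record after Step 3. By Lemma A.4, the maps from the arms of each block to their positions are independent uniform bijections. For list $j$, the bijection shifted by $-k_j$ is independent of $k_j$. For the other named blocks, the bijections shifted by $-k$ are independent and uniform given the lists and $U$. So is the message $y$. Hence $(k,U)$ remains uniform given $y$ and the assignment of names to arms. The rest of the transcript depends only on that assignment and on fresh rewards.

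Reveal this assignment to the adversary. If arm 1 lies in a list, its position is uniform. Otherwise its position is, modulo $|A_1|$, a known constant plus $k$, or plus $\ell_*k+U$ if it is the winner. A uniform variable on $\Pi'$ consecutive integers takes each residue with probability at most $1/|A_1|+1/\Pi'$. ∎

**Proof of Proposition 5.1.** We bound the two expectations in Lemma A.5.

*Decoys.* Condition on a regular past just before the scan for harvest list $j$, whose size $\ell_j$ is then known. Let $F$ be the set of pool arms of the kind in (R2) opposite to the marker. Then $|F|\ge K/4$, and in a regular run all arms of $F$ pass the decoy test. An arm $x$ can become a decoy only if at most $\ell_j-2$ other arms of $F$ precede it. Therefore
$$\mathbb P(\Omega,\ x\text{ is a decoy of list }j\mid\text{past})\le4\ell_j/K.\tag{3}$$

*Cells.* Condition on a regular record at the start of Step 3. Let $S$ be the set of top arms in the pool, and $s=|S|$. Their positions are uniform by Lemma A.4, and on $\Omega$ they determine the final cells.

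Fix $x\in S$, and also condition on the positions of $S\setminus\{x\}$. The position of $x$ is then uniform on at least $K/4$ values. The final cell of $x$ is either the initial cell or a half of an interval that was split. Such an interval contains one of the first $100M$ arms of $S\setminus\{x\}$. The cell thus belongs to a fixed family of at most $1+200M^2$ sets. Each set $A$ contains $x$ with probability at most $4|A|/K$. Hence
$$\mathbb E\big[\mathbf 1_\Omega/|\mathrm{cell}(x)|\ \big|\ \text{record}\big]=O(M^2/K).\tag{4}$$

*The block of arm 1.* If arm 1 is a harvest decoy, (3) bounds the contribution to $\mathbb E[\mathbf 1_\Omega/|A_1|]$ by $4M/K$. Otherwise it stays in the pool. Its block is then the whole pool, of size at least $K/2$, or its cell from Step 3. By (4),
$$\mathbb E[\mathbf 1_\Omega/|A_1|]=O(M^2/K).\tag{5}$$

*The size of the key.* We claim that on $\Omega'$ we have $\Pi'\ge L$, unless one of these events occurs:

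- $E_1$: for some $i\le q$, some harvest list has at least $|O_i|/(8M)$ decoys in $O_i$.
- $E_2$: Step 3 is run, $s\le100M$, and some loser's cell has size less than $\ell_*$.
- $E_3$: Step 3 is run, $s>100M$, and at most $M$ of the first $100M$ top arms have a cell of size at least 2.

Suppose none occurs. We may assume the harvest stalled, since otherwise $\Pi\ge L$.

We first show that the pool then holds no non-top arm of any $O_i$. Drawing such an arm at scale $w_i$ would have been a success. If $|O_i|\le8M$ or $w_i\ge\epsilon$, then $n_{w_i}\ge3\lambda K$, by Lemma A.1 or by the definition of $n_w$. So the last poll drew every pool arm, and the assertion follows. In the remaining case $a=\epsilon$, so only arm 1 is top. As $E_1$ fails, the pool holds at least $\frac78|O_i|-M-1\ge|O_i|/2$ non-top arms of $O_i$. Their mean count in the last poll is at least $\lambda^3/4$, which contradicts the stall.

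Next, each $O_i$ contains at least $i$ arms that are not harvest decoys. It has no such decoys if $|O_i|\le8M$, and at most $|O_i|/8$ otherwise. Choose distinct such arms $y_i\in O_i$, for $i\le q$. Each $y_i$ is either a harvest marker with a list of size at least $\ell(w_i)$, or a top arm in the pool. The second case occurs at least once, since $\prod_i\ell(w_i)\ge L$ and the harvest stalled.

Consider such a top arm $y_i$. Either $y_i=1$ or $a=\omega$, and in both cases $\mu_{y_i}>c-\omega/50$. Since $r_{y_i}\ge w_i/5$, it follows that $D\ge\mu_{y_i}-c\ge w_i/5$. By Lemma A.3, Step 3 is run and $\ell_*\ge\ell(w_i)$.

If $s\le100M$, all top arms in the pool enter the duel, and arm 1 wins. As $E_2$ fails, each contributes a factor $\ell_*$ to $\Pi'$. Thus $\Pi'\ge\prod_i\ell(w_i)\ge L$. If $s>100M$, then, as $E_3$ fails, at least $M$ losers have lists of size at least 2. Thus $\Pi'\ge2^M\ge L$. This proves the claim.

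*The exceptional events.* By (3) and Markov's inequality, list $j$ causes $E_1$ for a given $i$ with conditional probability at most $32M\ell_j/K$. In that case $\Pi'\ge\ell_j$. Summing over $i$ and $j$ gives
$$\mathbb E[\mathbf 1_{\Omega\cap E_1}/\Pi']\le32M^3/K.$$

On $E_2$, the entire cell of some loser is a list, so $1/\Pi'\le\sum_{x\in S}1/|\mathrm{cell}(x)|$. By (4) and $s\le100M$,
$$\mathbb E[\mathbf 1_{\Omega\cap E_2}/\Pi']=O(M^3/K).$$

For $E_3$, let $p_1<\dots<p_s$ be the positions of $S$ in a pool of size $n$. They form a uniform subset, and $s/n\le3/4$. For $j\le100M$, the cell at $p_j$ is a singleton only if the other position in its dyadic pair is also top.

Fix the set of at most $M$ indices whose cells are not singletons. There are at most $(100e)^M$ choices. The remaining indices pair up consecutively, the last possibly with $100M+1$. This prescribes $t\ge49M$ equalities $p_{j+1}=p_j+1$. They hold with probability $\binom{n-t}{s-t}/\binom ns\le(3/4)^t$. Hence
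$$\mathbb P(\Omega\cap E_3)\le\big(100e\,(3/4)^{49}\big)^M\le1/K.$$

Altogether $\mathbb E[\mathbf 1_{\Omega'}/\Pi']\le1/L+O(M^3/K)$. With (5) and Lemma A.5, this proves the proposition. ∎

### A.3. Limits of Private Collaboration

For $p,p'\in[\frac14,\frac34]$, the divergence between Bernoulli laws is at most $6(p-p')^2$. Their log-likelihood ratio has absolute value at most $4|p-p'|$. Let $T_i$ denote the total number of pulls of arm $i$ by all agents.

**Lemma A.6.** (*Exchange*) *Consider any protocol with a bounded number of pulls. If the integer $s\ge1$ satisfies $(s-1)(\mu_i-\mu_j)^2\le1/120$, then $\mathbb E[T_i\wedge s]\le4\,\mathbb E[T_j]$.*

*Proof.* Stop the run when arm $i$ or arm $j$ is requested for the $s$-th time, before that reward is drawn. Let $X$ and $Y$ count the requests of the two arms in the stopped run. Then $T_i\wedge s\le X+Y$ and $Y\le T_j$.

Let $\mathbb P'$ be the law of $\sigma$ and the stopped run when the reward laws of labels $\sigma(i)$ and $\sigma(j)$ are exchanged. Since $\sigma$ is uniform, $\mathbb E'X=\mathbb EY$. If $s=1$, the two laws coincide. Otherwise $s(\mu_i-\mu_j)^2\le1/60$. The triangle inequality in $L^2$, the bound $X\le s$ and the chain rule give
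$$\big(\sqrt{\mathbb EX}-\sqrt{\mathbb EY}\big)^2\le s\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le s\,\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{\mathbb EX+\mathbb EY}{10}.$$
In both cases $\mathbb EX\le3\,\mathbb EY$. ∎

**Lemma A.7.** (*Impersonation*) *Let $V$ consist of the coins and rewards of agent 1, and let $\mathbb P$ be the law of $(\sigma,\tau,V)$. Let $\mathbb Q$ be its law when the rewards of agent 1 are generated by a randomized rule that sees only that agent's requests. Let $G$ be an event on which the run ends, agent 1 outputs $\theta$, and $d\mathbb P\le\Lambda\,d\mathbb Q$. Then some adversary guesses $\theta$ with probability at least $\mathbb P(G)^2/\Lambda$.*

*Proof.* Given $\sigma$, the density of a finite run has one factor per agent. This factor is the density of the agent's coins and rewards, times the indicator that they produce its messages in $\tau$. Under $\mathbb Q$, the factor of agent 1 does not involve $\sigma$. Thus $V$ and $\sigma$ are independent given $\tau$ under $\mathbb Q$.

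The adversary samples a view from $\mathbb Q(\cdot\mid\tau)$ and returns the answer that agent 1 would give. Summing over pairs with $\mathbb Q(\sigma,\tau)>0$, its success probability is at least
$$\sum_{\sigma,\tau}\mathbb P(\sigma,\tau)\frac{\mathbb Q(G,\sigma,\tau)}{\mathbb Q(\sigma,\tau)}\ \ge\ \frac1\Lambda\sum_{\sigma,\tau}\frac{\mathbb P(G,\sigma,\tau)^2}{\mathbb Q(\sigma,\tau)}\ \ge\ \frac{\mathbb P(G)^2}{\Lambda}.$$
The last step is the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 6.1.** The *truncated run* stops as soon as any agent would exceed $T$ pulls. All counts below refer to it, so $\sum_iT_i\le NT$.

*The term $H/N$.* Fix $j\ge2$ and let $s=\lfloor1/(120\Delta_j^2)\rfloor+1$. If the run ends without truncation, let agent 1 pull its answer $s$ more times. Lemma A.6, applied to this extended protocol, gives $0.9s\le4(\mathbb ET_j+0.1s)$. Hence $\mathbb ET_j\ge s/8\ge1/(960\Delta_j^2)$. Summing over $j$ gives $NT\ge H/960$.

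*Classifying the arms.* From now on, reindex the arms so that $|\mu_i-\bar\mu|=d_i$. Put
$$\alpha=\frac{10^{-6}}{\ln(eK)},\qquad b=\frac{4T}{\alpha},$$
and suppose for a contradiction that $b<\kappa$. Let $m$ be the largest index with $bd_m^2\ge\max\{1,K/(Nm)\}$, or 0 if there is none. Since $b<\kappa$, we have $\prod_{i\le m}bd_i^2<L$. Define
$$J=\{i\le m:Td_i^2\ge\alpha\},\qquad J'=\{i>m:Td_i^2\ge\alpha\}.$$
The factors $bd_i^2$ are at least 1 for $i\le m$, and at least 4 for $i\in J\cup J'$. Hence
$$\prod_{i\in J}bd_i^2<L,\qquad |J|\le\ln K.\tag{6}$$

*Arms in $J'$ are rarely examined.* For $i\in J'$, the maximality of $m$ gives $4\le bd_i^2<K/(Ni)$. Thus $i<K/4$ and $NTd_i^2/K<\alpha/(4i)$.

Some $j>i$ has $\mathbb ET_j\le4NT/(3K)$, and $|\mu_i-\mu_j|\le2d_i$. Lemma A.6 with $t_i=\lfloor1/(480d_i^2)\rfloor+1$ yields $d_i^2\,\mathbb E[T_i\wedge t_i]\le2\alpha/i$. Summing and applying Markov's inequality,
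$$\sum_{i\in J'}d_i^2\,\mathbb E[T_i\wedge t_i]\le2\cdot10^{-6},\qquad \mathbb P(\exists i\in J':T_i\ge t_i)\le10^{-3}.\tag{7}$$

*The simulated rewards.* For $i\in J$, let $s_i=\lfloor\alpha/d_i^2\rfloor+1$. An *advice* assigns to each $i\in J$ a number $h_i\in\{0,\dots,\lfloor T/s_i\rfloor\}$. It asserts that arm $i$ is the $h_i$-th label to be requested $s_i$ times by agent 1, with 0 meaning that it never is. By (6) and $L\ge2$, the number of advices is at most
$$\prod_{i\in J}\frac{2Td_i^2}{\alpha}=\prod_{i\in J}\frac{bd_i^2}{2}\le\frac L2.$$

The rule defining $\mathbb Q$ draws a uniform advice. For the label asserted to be arm $i$, it answers the $s_i$-th and later requests with Bernoulli rewards of mean $\mu_i$. Conflicts go to the smallest $i$. It answers all other requests with mean $\bar\mu$. This rule does not use $\sigma$, and every run without truncation has a true advice.

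*The likelihood ratio.* Consider the following pulls of agent 1 in the truncated run:

- its first $s_i-1$ pulls of each arm $i\in J$;
- its first $t_i$ pulls of each arm $i\in J'$;
- all its pulls of arms outside $J\cup J'$.

Let $Z$ be the sum, over these pulls, of the log-likelihood ratio of the true reward law against the Bernoulli law of mean $\bar\mu$. Let $W$ be the expected sum of the corresponding $d_i^2$. By (6) and (7),
$$W\le\alpha|J|+2\cdot10^{-6}+\alpha\le3\cdot10^{-6}.$$

Given $\sigma$ and the past, whether a pull is included is determined before its reward is drawn. Each term has conditional mean in $[0,6d_i^2]$ and conditional variance at most $16d_i^2$. Splitting $Z$ into its drift and a martingale gives $\mathbb E|Z|\le6W+4\sqrt W<0.007$. Therefore $\mathbb P(Z>\ln\frac54)<0.04$.

Let $G$ be the event that the run ends without truncation, agent 1 is correct, $T_i<t_i$ for all $i\in J'$, and $Z\le\ln\frac54$. Then $\mathbb P(G)>0.85$. On $G$, the true advice assigns the correct law to every reward of agent 1 not counted in $Z$, and mean $\bar\mu$ to those counted. Hence, on $G$,
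$$d\mathbb P\le\frac L2\,e^{Z}\,d\mathbb Q\le\frac{5L}8\,d\mathbb Q.$$

By Lemma A.7, applied to the original protocol, some adversary succeeds with probability at least $0.85^2\cdot8/(5L)>1/L$. This contradicts $L$-privacy. So $b\ge\kappa$, that is, $T\ge\alpha\kappa/4$. ∎
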